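# Entropic Optimal Transport between a Particle Cloud and its Own Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal coupling, with or without entropic regularization, of $N$ independent particles in a $d$-dimensional cube with the same particles carrying importance weights $1+O(h)$. It arises when a transport between two levels of a multilevel Monte Carlo method is trained on a single cloud with an unrestricted potential. We determine its cost as $h\to0$ and $N\to\infty$ jointly, and find a transition at $Nh^d\asymp1$. Above the transition, the cost and the particle velocities are those of the continuum problem. Below it, the cost is of order $hN^{-1/d}$ and, although the ground cost is quadratic, the particle flux solves Monge's $L^1$ problem in the Fermat metric. At the transition the limit is a convex minimal flow problem, whose integrand is the least cost of moving a Poisson process onto itself with a prescribed drift. Without regularization, this integrand has the time constant of Euclidean first-passage percolation as its slope at zero, is quadratic at infinity, and converges after rescaling to the reverse Huber function as $d\to\infty$.

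**Keywords:** Entropic Optimal Transport, Ensemble Transform, Stochastic Homogenization, First-Passage Percolation, Multilevel Monte Carlo.

## 1 Introduction

Multilevel Monte Carlo for Bayesian inverse problems requires close couplings of consecutive discretized posteriors. Beh, Del Moral and Jasra [3] propose entropic optimal transport (EOT) for this purpose. They bound the variance of their estimator by the transport cost, and show that the exact coupling has cost $O(h^2)$ when the solver error is $h$ and the entropic parameter is small.

Their transport, however, is trained on one cloud of particles. The cloud represents the coarse level with equal weights and the fine level with importance weights. This article asks how far such a cloud is from its own reweighting, and along which paths the optimal coupling moves it.

### 1.1 Discretized posteriors and their particle approximation

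Let $\mathsf X=[0,1]^d$ with $d\ge2$. Let $\pi_l$ be posteriors on $\mathsf X$ with densities $\rho_l=\gamma_l/Z_l$, where consecutive levels differ by order $h=h_l\to0$. Draw $X^1,\dots,X^N$ independently from $\pi_l$ and set
$$
w_i=\frac{(\gamma_{l+1}/\gamma_l)(X^i)}{N^{-1}\sum_k(\gamma_{l+1}/\gamma_l)(X^k)} .
$$
The measures to be coupled are $N^{-1}\sum_i\delta_{X^i}$ and $N^{-1}\sum_iw_i\delta_{X^i}$.

### 1.2 Background on the empirical entropic coupling

For $\varepsilon\ge0$ the EOT problem between these measures is
$$
\mathcal T=\min\Big\{\frac1N\sum_{i,j}K_{ij}\big(|X^i-X^j|^2+2\varepsilon\log K_{ij}\big):\ K\ge0,\ \sum_jK_{ij}=1,\ \sum_iK_{ij}=w_j\Big\}.\tag{1}
$$
For a measurably chosen minimizer $K$, define the transport cost, the velocities and the flux by
$$
\mathcal W=\frac1N\sum_{i,j}K_{ij}|X^i-X^j|^2,\qquad B^i=\frac1h\sum_jK_{ij}(X^j-X^i),\qquad \mathsf J_N=\frac1N\sum_iB^i\delta_{X^i}.
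$$
When $\varepsilon=0$, $\mathcal T=\mathcal W$ is the squared 2-Wasserstein distance.

The training loss of [3] for a Gaussian-mixture potential $v$ is
$$
\frac1N\sum_i\log\int_{\mathbb R^d} e^{X^i\cdot y/\varepsilon}v(y)\,dy-\frac1N\sum_iw_i\log v(X^i).
$$
Place one component, of weight $\vartheta_j$ and covariance $s^2I_d$, at each particle. After subtracting $\frac d2\log(2\pi s^2)$, the loss tends as $s\to0$ to
$$
\frac1N\sum_i\log\sum_j\vartheta_je^{X^i\cdot X^j/\varepsilon}-\frac1N\sum_iw_i\log\vartheta_i .
$$
At a minimum, the stochastic matrix $K_{ij}\propto\vartheta_je^{X^i\cdot X^j/\varepsilon}$ has column sums $w_j$, so it solves (1). In this sense (1) is the nonparametric version of the fit in [3].

### 1.3 Related work, contributions and paper structure

Problem (1) also defines the ensemble transform of Reich [19], with entropic and multilevel versions in [5,9]. The consistency results of [5,19] keep the weight function fixed. In [21] the velocities $B^i$ are used to approximate the gain of the feedback particle filter. The approximation is described there as exact when $h\to0$ and $N\to\infty$, with no relation imposed between the two.

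Distances from a sample, or a weighted sample, to a continuous law are studied in [1,6,22]. A triangle inequality through the continuous laws cannot give better than $h^2+N^{-2/d}$, with an additional logarithm when $d=2$.

For fixed points, the derivative of $\mathcal W$ at $h=0$ is a shortest-path transport problem; see [20]. Shortest paths through random points are treated in [10,12,13,15]. That linearization discards the constraint that each particle carries only one unit of mass, which is what produces the transition.

The closest limit theorems are the homogenization results for flows on random graphs of Gladbach, Maas and Portinale [8] and Gladbach and Kopfer [7]. They concern other cost functionals and assume bounded gaps, which excludes independent samples. A Dirichlet energy on Poisson clouds is homogenized in [4].

We prove a sharp bound on $\mathcal W$ and, for $\varepsilon=0$, identify the limits of the cost and the flux in every regime of $Nh^d$. At the transition we also treat entropic parameters of the critical size. To our knowledge this joint limit has not been studied before. The proofs borrow pointwise gradients from [11], invariant couplings from [14], and the minimax approach to cell problems from [16].

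Section 2 defines the limiting problems. Section 3 states the results, Section 4 discusses their scope, and the appendix contains the remaining proofs.

## 2 The Limiting Transport Problems

### 2.1 Notation

Integrals with no domain are over $\mathsf X$, and $\|\cdot\|_q$ is the $L^q(\mathsf X)$ norm. Constants $c,C$ do not depend on $l$, $N$ or $\varepsilon$. Limits are taken along any sequence with $l,N\to\infty$, along which $\varepsilon$ may vary. A limit point of random measures is a subsequential limit in law for the weak topology.

We rescale the cloud to unit density. Put
$$
L=N^{1/d},\qquad t_N=hL,\qquad \tau_N=2\varepsilon L^2,\qquad T=L^2\mathcal T,\qquad W=L^2\mathcal W .
$$
Let $\omega_N=\{LX^i\}$ and $\bar x=x/L$, and index $K$ and $w$ by points of $\omega_N$. Write
$$
\langle g\rangle=\frac1N\sum_{x\in\omega_N}g(x),\qquad \langle\!\langle g\rangle\!\rangle=\frac1N\sum_{x,y\in\omega_N}g(x,y).
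$$
Functions on $\mathsf X$ are evaluated at $\bar x$ inside these brackets. Set $\beta(x)=\sum_yK(x,y)(y-x)$ and $\mathsf j_N=t_N\mathsf J_N=N^{-1}\sum_x\beta(x)\delta_{\bar x}$.

Given $\tau\ge0$, let $\operatorname{smax}_ya_y=\tau\log\sum_ye^{a_y/\tau}$, read as $\max_ya_y$ if $\tau=0$. We use the Gibbs formula, in which $k$ ranges over probability vectors, and an elementary inequality:
$$
\operatorname{smax}_ya_y=\max_k\sum_yk_y(a_y-\tau\log k_y),\tag{2}
$$
$$
-k\log k\le mk+e^{-m}\qquad(k\ge0,\ m\in\mathbb R).\tag{3}
$$

### 2.2 Moving a Poisson process onto itself

Let $\omega$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. Write $\mathbb E^0$ for the Palm expectation, under which a point is added at the origin. Let $\mathcal K_\lambda$ be the set of doubly stochastic matrices $(K(x,y))_{x,y\in\omega}$ that are measurable, translation-covariant functions of $\omega$ and satisfy $\mathbb E^0\sum_yK(0,y)|y|^2<\infty$. Their drift and cost are
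$$
b(K)=\mathbb E^0\sum_yK(0,y)\,y,\qquad c_\tau(K)=\mathbb E^0\sum_yK(0,y)\{|y|^2+\tau\log K(0,y)\}.
$$
The entropy term is integrable by (3). For $s\ge0$ define
$$
F_\tau(s)=\inf\{c_\tau(K):K\in\mathcal K_1,\ b(K)=se_1\}.
$$
By scaling and isotropy, the least cost per unit volume of carrying a flux $J$ at intensity $\lambda$ is
$$
f(\lambda,J)=\inf\{\lambda c_\tau(K):K\in\mathcal K_\lambda,\ \lambda b(K)=J\}=\lambda^{1-2/d}F_{\tau\lambda^{2/d}}\big(\lambda^{1/d-1}|J|\big).
$$

The cost of a path is the sum of the squared lengths of its steps. Let $D(x,y)$ be the infimal cost of a path in $\omega$ from $x$ to $y$. The shape theorem of Howard and Newman ([12]; see [13, Theorem 1.4]) gives a constant $\kappa_d\in(0,\infty)$ such that almost surely, for every $x\in\omega$,
$$
D(x,y)/|y|\to\kappa_d\lambda^{-1/d}\qquad(y\in\omega,\ |y|\to\infty).\tag{4}
$$

### 2.3 Three continuum problems

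Let $\rho>0$ be a continuous density and $\sigma$ a bounded function with $\int\sigma=0$. The admissible fluxes are
$$
\mathcal J_t=\Big\{J\in L^2(\mathsf X;\mathbb R^d):\int J\cdot\nabla U=t\int U\sigma\ \text{ for all }U\in C^2(\mathsf X)\Big\}.
$$
Define
$$
\mathcal M=\inf_{J\in\mathcal J_1}\int\rho^{-1/d}|J|,\qquad
\mathcal B_\tau(t)=\inf_{J\in\mathcal J_t}\int f(\rho,J),\qquad
\mathcal H=\inf_{J\in\mathcal J_1}\int\frac{|J|^2}\rho .
$$
The first is Beckmann's form of Monge's problem between $\sigma_-$ and $\sigma_+$ for the Fermat metric $\rho^{-1/d}|dx|$. The last is the usual linearization of the squared Wasserstein distance [18]. Its minimizer is $\rho\nabla U^\star$, where $-\operatorname{div}(\rho\nabla U^\star)=\sigma$ with Neumann boundary conditions.

## 3 Mathematical Analysis

The results are organized as follows.

- Theorem 3.2 bounds the transport cost for all $h$, $N$ and $\varepsilon$.
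- Theorem 3.4 gives the limit when $Nh^d$ is of order one.
- Theorem 3.5 gives the limits when $Nh^d$ tends to zero or to infinity.
- Theorem 3.7 computes $F_0$ in high dimension.

### 3.1 Transport cost under bounded misfit

**(A1)** For all $l$, $1/C\le\rho_l\le C$ and $|\rho_{l+1}-\rho_l|\le Ch_l$ on $\mathsf X$.

Up to rescaling the cube, this follows from the bounded-misfit assumption of [3]. With $g=(\rho_{l+1}/\rho_l-1)/h$ and $r_N=(g-\langle g\rangle)/(1+h\langle g\rangle)$, it gives
$$
w=1+t_Nr_N/L\ge1/C,\qquad |r_N|\le C,\qquad \langle r_N\rangle=0.\tag{5}
$$

The dual potentials will satisfy, for some $G\ge0$,
$$
u(x)-u(x')\le G(x)|x-x'|+|x-x'|^2\qquad(x,x'\in\omega_N).\tag{6}
$$
For $\phi:\omega_N\to\mathbb R$ with $\langle\phi\rangle=0$, let $[\phi]$ be the least number such that
$$
|\langle\phi u\rangle|\le L\,[\phi]\,(1+\langle G^2\rangle)^{1/2}
$$
for all $u,G$ satisfying (6). The next lemma provides a Poincaré inequality and a compactness property for such functions, despite the holes and clusters of the cloud. Fix $q\in(2d/(d+1),2)$.

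**Lemma 3.1.** *Assume (A1). There are random variables $\Xi_N$ with $\mathbb E\,\Xi_N^2\le C$ such that the following hold for functions of mean zero on $\omega_N$.*

1. *$[\phi]\le\Xi_N\langle\phi^2\rangle^{1/2}$.*
2. *If $\langle\phi_N^2\rangle=O_P(1)$ and $|\langle\phi_NU\rangle|\le\eta\|\nabla U\|_q+o_P(1)$ for each $U\in C^2(\mathsf X)$, then $[\phi_N]\le\eta\,\Xi_N+o_P(1)$.*

The first part already determines the order of the cost.

**Theorem 3.2.** *Assume (A1). Then for all $l$, $N$ and $\varepsilon\ge0$,*
$$
\mathbb E\,\mathcal W\le C\big\{h^2+hN^{-1/d}+\varepsilon\log(1+N\varepsilon^{d/2})\big\}.
$$

*Proof.* Take $\tau=\tau_N$. Finite-dimensional duality gives $v:\omega_N\to\mathbb R$ and $u(x)=\operatorname{smax}_y\{v(y)-|x-y|^2\}$ such that each row $K(x,\cdot)$ attains the corresponding maximum in (2). Hence $T=\langle wv\rangle-\langle u\rangle$. The choice $y=x$ shows that $e=u-v\ge0$, and
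$$
T=t_NL^{-1}\langle r_Nu\rangle-\langle we\rangle.\tag{7}
$$
Using the row $K(x,\cdot)$ as a competitor at $x'$ gives
$$
u(x')\ge u(x)+2\beta(x)\cdot(x'-x)-|x-x'|^2.
$$
Thus (6) holds with $G=2|\beta|$, and $\langle G^2\rangle\le4W$.

For $a\in(0,1)$ put $S_a=\langle\operatorname{smax}_y(-a|x-y|^2)\rangle\ge0$. By (2) and Jensen's inequality,
$$
T\ge(1-a)W-S_a,\qquad \mathbb ES_a\le C_a\tau_N\log(1+\tau_N^{d/2}).\tag{8}
$$
Combining (7), (8) and Lemma 3.1,
$$
W/2+\langle we\rangle\le S_{1/2}+Ct_N\Xi_N(1+4W)^{1/2}.
$$
Young's inequality yields
$$
W+\langle e\rangle\le C\big(S_{1/2}+t_N\Xi_N+t_N^2\Xi_N^2\big).\tag{9}
$$
Take expectations and divide by $L^2$. ∎

The matching term $N^{-2/d}$ is absent from this bound, as is its logarithm in dimension two.

### 3.2 The critical window

We first describe the effective cost.

**Proposition 3.3.** *Each $F_\tau$ is finite, convex and nondecreasing. Moreover $F_0(0)=0$ and, with $\omega$ of unit intensity,*
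$$
F_0(s)\ge s^2+\mathbb E\min\{s,\operatorname{dist}(0,\omega)\}^2,\qquad
\lim_{s\to0}\frac{F_0(s)}s=\kappa_d,\qquad \lim_{s\to\infty}\frac{F_0(s)}{s^2}=1 .
$$

For exact limits we need the levels to converge.

**(A2)** The densities $\rho_l$ converge uniformly to a continuous $\rho$, and $(\rho_{l+1}-\rho_l)/h_l$ converges weakly in $L^2$ to $\sigma$.

Under (A1) the weak convergence is automatic along subsequences. By Chebyshev's inequality, (A1)–(A2) give
$$
\langle r_NU\rangle\to\int U\sigma\quad\text{in probability, for each bounded measurable }U.\tag{10}
$$
The following is the main result.

**Theorem 3.4.** *Assume (A1)–(A2), $hN^{1/d}\to t<\infty$ and $2\varepsilon N^{2/d}\to\tau<\infty$. Then, in probability,*
$$
N^{2/d}\,\mathcal T\to\mathcal B_\tau(t),\qquad N^{2/d}\,\mathcal W\to\mathcal B_\tau(t)-\tau\,\partial_\tau\mathcal B_\tau(t).
$$
*The derivative exists at every $\tau>0$, and the last term is omitted when $\tau=0$. The measures $t_N\mathsf J_N$ are tight, and every limit point almost surely has a density that attains $\mathcal B_\tau(t)$.*

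A schedule $\varepsilon\propto h^2$, as used in [3], has $\tau_N\propto t_N^2$. The weights and the entropy then become critical together.

### 3.3 The two sides of the transition

Outside the window, we take $\varepsilon$ small enough for its term in Theorem 3.2 to be negligible.

**(A3)** $\varepsilon\log(1+N\varepsilon^{d/2})=o(h^2+hN^{-1/d})$.

This holds for $\varepsilon=0$, and for $\varepsilon=O(h^2)$ when $Nh^d\to0$.

**Theorem 3.5.** *Assume (A1)–(A3). The following limits hold in probability.*

1. *If $Nh^d\to\infty$, then*
$$
\frac{\mathcal W}{h^2}\to\mathcal H,\qquad \frac1N\sum_i|B^i-\nabla U^\star(X^i)|^2\to0 .
$$
2. *If $Nh^d\to0$, then*
$$
\frac{\mathcal W}{hN^{-1/d}}\to\kappa_d\,\mathcal M .
$$
*If also $\varepsilon=0$, then $\mathsf J_N$ is tight. Every limit point almost surely minimizes $\int\rho^{-1/d}d|\mathsf J|$ among vector measures with $\int\nabla U\cdot d\mathsf J=\int U\sigma$ for all $U\in C^2(\mathsf X)$.*

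The threshold is therefore exact.

**Corollary 3.6.** *Assume (A1)–(A2), $\sigma\ne0$ and $\varepsilon=0$. Then $\mathcal W/(h^2+hN^{-1/d})$ is bounded away from zero and infinity in probability. Moreover, $\mathcal W/h^2\to\mathcal H$ if and only if $Nh^d\to\infty$.*

*Proof.* Pass to a subsequence with $t_N\to t\in[0,\infty]$. Since $\mathcal M,\mathcal H>0$, Theorem 3.5 settles $t=0$ and $t=\infty$. Otherwise a minimizer $J$ for $\mathcal B_0(t)$ is nonzero. As $F_0(s)>s^2$ for $s>0$,
$$
\mathcal B_0(t)>\int|J|^2/\rho\ge t^2\mathcal H,
$$
and Theorem 3.4 applies. ∎

Below the threshold the flux itself can be wrong. Let $\rho=1$, and let $\sigma$ be supported in a closed ball $A$ inside the open cube, with $\int x\sigma\ne0$. Then $\int\nabla U^\star=\int x\sigma\neq0$, so $\nabla U^\star$ does not vanish identically outside $A$. Let $U$ be a 1-Lipschitz potential attaining $\mathcal M$ and $P_A$ the projection onto $A$. Since $|\nabla(U\circ P_A)|<1$ outside $A$,
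$$
\mathcal M=\int\nabla(U\circ P_A)\cdot\nabla U^\star<\int|\nabla U^\star|.
$$
Thus $\nabla U^\star$ is not a limit point of $\mathsf J_N$. In this setting the gain approximation of [21] is consistent when $Nh^d\to\infty$, and can fail even weakly when $Nh^d\to0$.

For a tolerance $\delta$, the allocation in [3] for the elliptic problem is $N_l\asymp\delta^{-2}h_l^{3/2}$, down to $h_l\asymp\delta$. It has $N_lh_l^d\gg1$ only while $h_l\gg\delta^{4/(2d+3)}$. If $\sigma\neq0$, then on the finer levels no coupling of the cloud with its reweighting has cost $O(h_l^2)$.

### 3.4 High dimension

The effective cost becomes explicit as the dimension grows. Put $s_d=\sqrt{d/(2\pi e)}$.

**Theorem 3.7.** *For every $d\ge2$ we have $\kappa_d\ge2s_d$, and for every $s\ge0$,*
$$
\lim_{d\to\infty}\frac{F_0(s_ds)}{s_d^2}=\begin{cases}2s,&s\le1,\\ 1+s^2,&s\ge1.\end{cases}
$$

The additive term $s_d^2$ is the high-dimensional matching constant found by Talagrand [22]. In the construction that attains the limit, a small drift is carried by a fraction $s$ of the mass, in jumps of length about $\sqrt2\,s_d$. The cost becomes quadratic once all the mass is moving.

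## 4 Discussion

The coupling of a cloud with its own reweighting reproduces continuum transport only when the displacement exceeds the spacing between particles. At fine levels, a learned transport can therefore attain the cost $O(h^2)$ only by departing from the empirical marginals. Restricting the potential to a small parametric family, as in [3], is one such departure, and our results do not describe that restricted fit.

The analysis assumes independent particles and a density bounded below on a cube. It gives no rates of convergence, and Theorem 3.7 takes $d\to\infty$ after $N\to\infty$. The exact limit when $Nh^d\to\infty$ and $\varepsilon\asymp h^2$ is not covered. The behaviour of $F_0(s)-s^2$ at infinity in fixed dimension is also left open.

## Appendix A. Proofs for Section 3

"With high probability" means with probability tending to one. We use three standard facts about Poisson processes; see [17].

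**(P1) Mass transport.** For covariant $g\ge0$, $\mathbb E^0\sum_yg(0,y)=\mathbb E^0\sum_xg(x,0)$.

**(P2) Ergodic theorem.** If $\mathbb E^0|g|<\infty$ and $\chi$ is Riemann integrable with bounded support, then $N^{-1}\sum_{x\in\omega}\chi(\bar x)g(\omega-x)\to\lambda\,\mathbb E^0g\int_{\mathbb R^d}\chi$ in $L^1$.

**(P3) Comparison.** Assume (A2). Let $Q\subset\mathsf X$ be a box, $0<\lambda^-<\min_Q\rho$ and $\lambda^+>\max_Q\rho$. There are Poisson processes $\omega^\pm$ on $\mathbb R^d$ of intensities $\lambda^\pm$ such that, with high probability,
$$
\omega^-\cap LQ\subset\omega_N\cap LQ\subset\omega^+.
$$
To construct them, extend the sample and keep its first $\mathrm{Poisson}((1\pm a)N)$ points, with $a$ small. Then thin or add independent points.

We also use Taylor's formula. For $U\in C^2(\mathsf X)$, the marginal constraints give $L\langle\!\langle K(x,y)\{U(\bar y)-U(\bar x)\}\rangle\!\rangle=t_N\langle r_NU\rangle$, so
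$$
\Big|\int\nabla U\cdot d\mathsf j_N-t_N\langle r_NU\rangle\Big|\le C_U\,W/L.\tag{11}
$$

### Proof of Lemma 3.1

*Extension.* Divide $[0,L]^d$ into $n^d$ equal cells, where $n=\lceil L\rceil$. For a grid vertex $z$, let $\mathsf n(z)$ be the nearest point of $\omega_N$ and put $\delta(z)=1+|\mathsf n(z)-z|$. By (A1), $\mathbb P(\delta(z)>1+a)\le e^{-ca^d}$. Hence $\delta(z)$ has bounded moments of every order, as does the number $n_Q$ of particles in a cell $Q$.

Given $u,G$ satisfying (6), let $V$ be the piecewise multilinear function on $\mathsf X$ with $V(\bar z)=u(\mathsf n(z))/L$. Adjacent vertices satisfy $|\mathsf n(z)-\mathsf n(z')|\le2\delta(z)$. Apply (6) on each edge, from the endpoint with the larger value, and then Hölder's inequality:
$$
\begin{aligned}
\|\nabla V\|_q^q&\le\frac CN\sum_z\{1+G(\mathsf n(z))\}^q\,\delta(z)^{2q}\\
&\le C\Big(\frac1N\sum_z\frac{\{1+G(\mathsf n(z))\}^2}{\delta(z)^{d+1}}\Big)^{q/2}\Big(\frac1N\sum_z\delta(z)^{q(d+5)/(2-q)}\Big)^{1-q/2}.
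\end{aligned}
$$
Since $\sum_z(1+|z-x|)^{-d-1}\le C$ for every $x$, the first average is at most $C(1+\langle G^2\rangle)$. Thus
$$
\|\nabla V\|_q\le\Xi'(1+\langle G^2\rangle)^{1/2},
$$
where $\Xi'$ depends only on the cloud and has bounded moments of every order.

*Transfer to the particles.* Let $\hat\phi$ equal $n^dN^{-1}\sum_{x\in Q}\phi(x)$ on the rescaled cell $Q/L$. Then $\int\hat\phi=0$. Cauchy–Schwarz in each cell and Hölder's inequality give
$$
\|\hat\phi\|_q\le\Xi''\langle\phi^2\rangle^{1/2},\qquad \Xi''=C\Big(\frac1N\sum_Qn_Q^{q/(2-q)}\Big)^{1/q-1/2}.
$$
The variable $\Xi''$ also has bounded moments of every order.

If $z$ is a vertex of the cell containing $x\in\omega_N$, then $|x-\mathsf n(z)|\le2\sqrt d$. Hence $|u(x)-u(\mathsf n(z))|\le C\{1+G(x)+G(\mathsf n(z))\}$. Each particle occurs as such an $\mathsf n(z)$ for at most $C\max_Qn_Q$ pairs $(x,z)$. The average of $V$ on a cell is the average of its vertex values, so
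$$
\Big|L^{-1}\langle\phi u\rangle-\int\hat\phi V\Big|\le\Xi'''\langle\phi^2\rangle^{1/2}(1+\langle G^2\rangle)^{1/2},\qquad \Xi'''=\frac CL\max_Qn_Q^{1/2}.
$$
The bound on $\mathbb E\,n_Q^d$ gives $\mathbb E\max_Qn_Q\le CL$, so $\mathbb E(\Xi''')^2\le C/L$.

*Conclusion.* By the choice of $q$, the space $W^{1,q}(\mathsf X)$ embeds compactly in $L^{q'}$, where $q'=q/(q-1)$. The Sobolev–Poincaré inequality gives part 1 with $\Xi_N=\Xi'+C\Xi'\Xi''+\Xi'''$.

For part 2, choose in $\{V:\int V=0,\ \|\nabla V\|_q\le1\}$ a finite $a$-net for the $L^{q'}$ norm, consisting of smooth functions $U_k$. Then
$$
[\phi_N]\le\Xi'\Big(\max_k\Big|\int\hat\phi_NU_k\Big|+a\|\hat\phi_N\|_q\Big)+o_P(1).
$$
Also $|\int\hat\phi_NU_k-\langle\phi_NU_k\rangle|\le C_k\langle|\phi_N|\rangle/L$, so the maximum is at most $\eta+o_P(1)$. Let $a\to0$. ∎

### Proof of Proposition 3.3

*General properties.* The set $\mathcal K_1$ and the map $c_\tau$ are convex, and $b$ is linear. By isotropy $b\mapsto F_\tau(|b|)$ is convex, so $F_\tau$ is convex and nondecreasing. The identity matrix gives $F_0(0)=0$. With $b=b(K)$,
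$$
c_0(K)=|b|^2+\mathbb E^0\sum_yK(0,y)|y-b|^2\ge|b|^2+\mathbb E^0\operatorname{dist}(b,\omega)^2,
$$
which is the stated lower bound. Inequality (3) gives $s^2/2-C\tau^{1+d/2}\le F_\tau(s)\le F_0(s)$.

*Large drift.* Tile space by a uniformly shifted grid of cubes of side $R$. Put
$$
m=\lfloor R^d-R^{2d/3}\rfloor,\qquad \theta=m/R^d,\qquad \mathsf p=\mathbb P(\mathrm{Poisson}(R^d)\ge m).
$$
Both $\theta$ and $\mathsf p$ tend to one as $R^d\to\infty$. Call a cube full if it contains at least $m$ points, and select $m$ points at random in each full cube.

Fix $n\ge1$ and $v=nRe_1$. Send the selected points of a full cube $Q$ to those of the first full cube among $Q+v,Q+2v,\dots$, using an optimal matching of their positions relative to the cubes. Leave all other points fixed. This is a permutation of $\omega$, and averaging over the shift and the selections gives an element of $\mathcal K_1$.

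A fraction $\mathsf p\theta$ of the points moves. The displacement is $\mathsf gv+\zeta$, where $\mathsf g$ is geometric with parameter $\mathsf p$, and $\zeta$ is centred and independent of $\mathsf g$. Its second moment $M(R)\le dR^2$ is the mean squared Wasserstein distance between two independent uniform samples of size $m$ in $[0,R]^d$. Hence
$$
F_0(\theta nR)\le\theta\Big\{\frac{2-\mathsf p}{\mathsf p}\,n^2R^2+M(R)\Big\}.\tag{12}
$$
By monotonicity, $F_0$ is finite and $\limsup_{s\to\infty}F_0(s)/s^2\le(2-\mathsf p)/(\mathsf p\theta)$. Let $R\to\infty$.

*Small drift, lower bound.* For $K\in\mathcal K_1$, run the Markov chain $Z_n$ with matrix $K$ from $0$ under the Palm law. By (P1), the sequence $(\omega-Z_n,Z_{n+1}-Z_n)$ is stationary. Birkhoff's theorem gives $Z_n/n\to Z$, with $\mathbb E^0Z=b(K)$. By (4), $D(0,Z_n)/n\to\kappa_d|Z|$.

This last sequence is dominated by the uniformly integrable averages $n^{-1}\sum_{k<n}|Z_{k+1}-Z_k|^2$. Therefore
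$$
\lim_n n^{-1}\,\mathbb E^0D(0,Z_n)=\kappa_d\,\mathbb E^0|Z|\le c_0(K).\tag{13}
$$
It follows that $F_0(s)\ge\kappa_ds$.

*Small drift, upper bound.* Let $\kappa'=\lim_{s\to0}F_0(s)/s$, so that $F_0(s)\ge\kappa's$ by convexity. We claim that
$$
\kappa'|b(K)|\le\mathbb E^0\sum_yK(0,y)D(0,y)\qquad(K\in\mathcal K_1).\tag{14}
$$
For $x\neq y$, consider the self-avoiding paths from $x$ to $y$ whose interior vertices $z$ satisfy $|z-x|\le R$ and have at most $R^{d+1}$ points of $\omega$ within distance $R$. The direct step is such a path. Choose a cheapest one, with lexicographic tie-breaking, and call its cost $D_R(x,y)$. Then $D_R(x,y)\le|x-y|^2$. Also $D_R\to D$ as $R\to\infty$, because each fixed path is eventually allowed.

Route the mass $K(x,y)$ along this path, and let $A(z,z')$ be the total mass using the step $(z,z')$. At each vertex the inflow equals the outflow, and both are at most $1+R^{d+1}$. With $a=(1+R^{d+1})^{-1}$, the matrix $aA$ can therefore be completed on the diagonal to an element of $\mathcal K_1$. By (P1), its drift is $ab(K)$ and its cost is $a\,\mathbb E^0\sum_{y\ne0}K(0,y)D_R(0,y)$. Dominated convergence proves (14).

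Now choose $K$ with $b(K)\ne0$ and all entries positive. For instance, average a matrix from the block construction with the symmetric stochastic matrix whose off-diagonal entries are $e^{-|x-y|^2}/(z_xz_y)$, where $z_x=\sum_ye^{-|x-y|^2}$. An invariant event for the chain $\omega-Z_n$ is then invariant under shifts to all points of $\omega$. It is trivial by ergodicity of the Poisson process, so $Z=b(K)$.

Apply (14) to $K^n$, whose drift is $nb(K)$. By (13), $\kappa'\le\kappa_d$. ∎

### Proof of Theorem 3.4

As an infimum of affine functions, $F_\tau(s)$ is concave in $\tau$. It is convex in $s$ and locally bounded, hence jointly continuous for $\tau>0$. Thus, for fixed $\tau\ge0$ and $\lambda$ in a compact subset of $(0,\infty)$, the function $f$ is continuous and
$$
c|J|^2-C\le f(\lambda,J)\le C(1+|J|^2).
$$
Its Legendre transform $f^*(\lambda,p)$ in $J$ is also continuous with quadratic growth. The infimum $\mathcal B_\tau(t)$ is therefore attained. Fenchel–Rockafellar duality in $L^2$ and the density of $C^2$ in $H^1$ give
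$$
\mathcal B_\tau(t)=\sup_{U\in C^2(\mathsf X)}\Big\{t\int U\sigma-\int f^*(\rho,\nabla U)\Big\}.\tag{15}
$$

By (3) and (9), the entropies $H=-\langle\!\langle K\log K\rangle\!\rangle$ of the minimizers at $\tau_N$ and at $\tau$ are $O_P(1)$. Changing $\tau_N$ to $\tau$ thus changes their objectives by $o_P(1)$. In steps (ii) and (iii) we use the objective at $\tau$. Step (ii) applies to either minimizer.

**(i) Duality for the cell problem.** For a bounded measurable function $\psi$ of the configuration, write $\psi(y)=\psi(\omega-y)$. We show that
$$
f^*(\lambda,p)=\lambda\inf_\psi\mathbb E^0\operatorname{smax}_{y\in\omega}\{p\cdot y-|y|^2+\psi(y)-\psi(0)\}.\tag{16}
$$
Let $\mathsf m$ be the measure defined by $\int g\,d\mathsf m=\mathbb E^0\sum_yg(\omega,y)$. Let $\mathcal S$ consist of the covariant row-stochastic matrices with finite second moment. It is a convex subset of the unit ball of $L^2(\mathsf m)$. Put
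$$
\mathcal A(K,\psi)=\mathbb E^0\sum_yK(0,y)\{p\cdot y-|y|^2-\tau\log K(0,y)+\psi(y)-\psi(0)\}.
$$
This is concave in $K$ and affine in $\psi$.

On a set $\{K\in\mathcal S:\mathcal A(K,\psi)\ge a\}$, the second moments are bounded, by (3). Since $\mathsf m(|y|\le R)<\infty$, a sequence in this set that converges in $L^2$ also converges in $L^1((1+|y|)\mathsf m)$. Its limit is thus row-stochastic. Fatou's lemma, with the lower bound from (3), shows that the limit belongs to the same set. These sets are therefore convex, bounded and closed, hence weakly compact.

We use the lopsided minimax theorem [2, Chapter 6, Section 2]: for a concave–convex function on a product of convex sets, whose superlevel sets in the concave variable are compact, the supremum and infimum commute.

By (P1), $\inf_\psi\mathcal A(K,\psi)=-\infty$ unless the column sums of $K$ equal one. In that case it equals $p\cdot b(K)-c_\tau(K)$. By (2), $\sup_K\mathcal A(K,\psi)$ is the expectation in (16). This proves (16).

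**(ii) Lower bound.** We show that, for every continuous vector field $p$,
$$
T\ge\int p\cdot d\mathsf j_N-\int f^*(\rho,p)-o_P(1).\tag{17}
$$
Fix $\eta>0$. Partition $\mathsf X$ into small cubes $Q_k$, and choose $p_k$ and $\lambda_k>\max_{Q_k}\rho$ so that
$$
|p-p_k|\le\eta\ \text{ on }Q_k,\qquad \sum_k|Q_k|f^*(\lambda_k,p_k)\le\int f^*(\rho,p)+\eta .
$$
Take $\omega_k^+$ from (P3), and $\psi_k$ attaining (16) at $(\lambda_k,p_k)$ up to $\eta$. For $x\in\omega_N\cap LQ_k$ set $\Psi(x)=\psi_k(\omega_k^+-x)$ and
$$
Y(x)=\operatorname{smax}_{y\in\omega_N}\{p_k\cdot(y-x)-|y-x|^2+\Psi(y)-\Psi(x)\}.
$$
Applying (2) to each row of $K$ and averaging gives
$$
T\ge\int p\cdot d\mathsf j_N-\eta W^{1/2}+\langle(w-1)\Psi\rangle-\langle Y\rangle .
$$
The third term tends to zero because $\Psi$ is bounded.

Let $Y_k(x)\ge0$ be defined like $Y(x)$, but on $\omega_k^+$ and with $\psi_k$ throughout. Every expression in the braces is at most $C-|x-y|^2/2$. Separating the points outside $LQ_k$ gives
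$$
Y(x)\le Y_k(x)+C\sum_{y\in\omega_N\setminus LQ_k}e^{-c|x-y|^2}.
$$
For $\tau>0$ this uses $\log(a+b)\le\log a+b$ when $a\ge1$, and for $\tau=0$ it is immediate. The last sum involves only pairs in different cubes, so its average over $x$ has expectation $O(1/L)$. By (P2),
$$
\langle Y\rangle\le\int f^*(\rho,p)+2\eta+o_P(1).
$$
This proves (17). Taking $p=\nabla U$ and using (10), (11) and (15) gives $T\ge\mathcal B_\tau(t)-o_P(1)$.

**(iii) Upper bound.** We build a flow with approximately the right marginals, and test it against the optimal potentials $u,v$ from the proof of Theorem 3.2.

Extend a minimizer for $\mathcal B_\tau(t)$ by zero, shrink it towards the centre of the cube and mollify. This gives a smooth $J'$, compactly supported in the open cube, with
$$
\int f(\rho,J')\le\mathcal B_\tau(t)+\eta,\qquad\|\operatorname{div}J'+t\sigma\|_2\le\eta .
$$
Choose finitely many smooth $\chi_k\ge0$, supported in the interiors of small cubes $Q_k\subset\mathsf X$. We require $\sum_k\chi_k\le1$, with equality outside a thin boundary layer that avoids the support of $J'$. By continuity of $f$, there are $\lambda_k<\min_{Q_k}\rho$ and $K_k\in\mathcal K_{\lambda_k}$ such that $\tilde J=\sum_k\chi_k\lambda_kb(K_k)$ satisfies
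$$
\|\tilde J-J'\|_\infty\le\eta,\qquad\sum_k\lambda_kc_\tau(K_k)\int\chi_k\le\mathcal B_\tau(t)+2\eta .
$$

Realize $K_k$ on $\omega_k^-$ from (P3), and extend it by zero. The second moments are finite, so we can choose $a_N\to0$ with $a_NL\to\infty$ and
$$
L^2\,\mathbb E^0\sum_yK_k(0,y)\mathbf 1\{|y|>a_NL\}\to0\quad\text{for every }k.\tag{18}
$$
Obtain $K_k'$ by deleting the jumps longer than $a_NL$. Let $\ell_k^{\rm out}(y)$ and $\ell_k^{\rm in}(y)$ be the masses deleted from row and column $y$. Both lie in $[0,1]$. Define
$$
A(x,y)=\sum_k\chi_k(\bar x)K'_k(x,y),\qquad \phi_N(y)=t_Nr_N(y)-L\sum_x\{A(x,y)-A(y,x)\}.
$$
With high probability $A$ is supported on $\omega_N\times\omega_N$. Then $\langle\phi_N\rangle=0$, and (7) becomes
$$
T=\langle\!\langle A(x,y)\{v(y)-u(x)\}\rangle\!\rangle+\Big\langle\Big(\sum_xA(x,\cdot)-w\Big)e\Big\rangle+L^{-1}\langle\phi_Nu\rangle.\tag{19}
$$

*First term.* Apply (2) to a normalized row of $K_k'$, and use $-m\log m\le1-m$ for its mass $m$. This gives
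$$
\sum_yK_k'(x,y)\{v(y)-u(x)\}\le\sum_yK_k'(x,y)\{|x-y|^2+\tau\log K_k'(x,y)\}+\tau\ell_k^{\rm out}(x).
$$
By (P2) and dominated convergence, the first term of (19) is at most $\mathcal B_\tau(t)+2\eta+o_P(1)$.

*Second term.* The $\chi_k$ are Lipschitz and the columns of $K_k$ sum to one, so $\sum_xA(x,y)\le1+O(a_N)$. Also $w\ge1-O(1/L)$, $e\ge0$, and $\langle e\rangle=O_P(1)$ by (9). The second term is thus at most $o_P(1)$.

*Third term.* The contribution of $k$ to $\sum_x\{A(x,y)-A(y,x)\}$ vanishes outside $\omega_k^-\cap LQ_k$. On that set it equals
$$
\sum_x\{\chi_k(\bar x)-\chi_k(\bar y)\}K_k'(x,y)+\chi_k(\bar y)\{\ell_k^{\rm out}(y)-\ell_k^{\rm in}(y)\}.
$$
By Jensen's inequality, $L^2$ times its square is at most
$$
C_k\sum_xK_k(x,y)|x-y|^2+2L^2\{\ell_k^{\rm out}(y)+\ell_k^{\rm in}(y)\}.
$$
Hence (P1) and (18) give $\langle\phi_N^2\rangle=O_P(1)$. For $U\in C^2(\mathsf X)$, Taylor's formula, (10) and (P2) give
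$$
\langle\phi_NU\rangle\to t\int U\sigma-\int\tilde J\cdot\nabla U=\int(t\sigma+\operatorname{div}J')U+\int(J'-\tilde J)\cdot\nabla U .
$$
By the Sobolev–Poincaré inequality, the absolute value of this limit is at most $C\eta\|\nabla U\|_q$, with $C$ independent of $\eta$. Lemma 3.1 now bounds the third term by $C\eta\,\Xi_N(1+4W)^{1/2}+o_P(1)$.

The variables $\Xi_N$ and $W$ are tight and do not depend on $\eta$. Letting $\eta\to0$ proves $T\to\mathcal B_\tau(t)$.

**(iv) Flux.** The total variation of $\mathsf j_N$ is at most $W^{1/2}$, which gives tightness. Apply (17) to a countable dense family of fields. Any limit point $\mathsf j$ then satisfies, almost surely,
$$
\int p\cdot d\mathsf j\le\mathcal B_\tau(t)+\int f^*(\rho,p)\qquad\text{for all continuous }p .
$$
The quadratic growth of $f^*$ implies that $\mathsf j$ has a density $J\in L^2$, and that the inequality extends to $p\in L^2$. Taking the supremum over $p$ gives $\int f(\rho,J)\le\mathcal B_\tau(t)$. By (10) and (11), $J\in\mathcal J_t$.

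**(v) Transport cost.** We have $W=T+\tau_NH$, which settles the case $\tau=0$. For $\tau>0$, let $K',K''$ be the minimizers at $\tau'<\tau<\tau''$, with both parameters near $\tau$. Since $\tau'\log K'(x,y)=v(y)-u(x)-|x-y|^2$ for suitable potentials, comparing the two objectives gives
$$
\tau'\langle\!\langle K''\log(K''/K')\rangle\!\rangle\le(\tau''-\tau')(H''-H').
$$
By Pinsker's inequality, (3) and (9), the distance $\Delta=\langle\!\langle|K'-K''|\rangle\!\rangle$ satisfies $\mathbb E\Delta\le C(\tau''-\tau')^{1/2}$.

The function $\varphi(k)=-k\log k$ satisfies $\varphi(k'')-\varphi(k')\le\varphi(|k''-k'|)+|k''-k'|$ on $[0,1]$. Using (3) with $m+a|x-y|^2$ in place of $m$, we obtain
$$
0\le H''-H'\le(m+1)\Delta+a(W'+W'')+e^{-m}\langle\!\langle e^{-a|x-y|^2}\rangle\!\rangle .
$$
Choose $a$ small and then $m$ large. It follows that $\mathbb E(H''-H')\to0$ as $\tau',\tau''\to\tau$, uniformly in $N$.

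The optimal value is concave in the entropic parameter, with supergradient $-H$. The jump of the derivative of its limit $\mathcal B_\tau(t)$ at $\tau$ is therefore at most $\liminf_N\mathbb E(H''-H')$, and so is zero. Supergradients of convergent concave functions converge at points where the limit is differentiable. Hence $H\to-\partial_\tau\mathcal B_\tau(t)$. ∎

### Proof of Theorem 3.5

Let $T_0(s)$ be the rescaled optimal cost with $\varepsilon=0$ and weights $1+sr_N/L$. It is convex and nonnegative with $T_0(0)=0$, hence nondecreasing. The proof of Theorem 3.4 used the weights only through (5) and (10). Therefore $T_0(t)\to\mathcal B_0(t)$ for each fixed $t$.

Since $T\le T_0(t_N)$, (8) gives
$$
T_0(t_N)\le W\le\{T_0(t_N)+S_a\}/(1-a).
$$
Under (A3), $S_a=o_P(t_N+t_N^2)$ for every $a$. It therefore suffices to prove the limits of the cost when $\varepsilon=0$.

**Part 1.** *Upper bound.* Let $\mu_s$ be the probability measure on $\omega_N$ with weights $1+sr_N/L$. For $s\le t_N$ we have $\mu_s\ge\theta\mu_0$, where $\theta=1-Ch$.

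Fix $t>0$, and put $n=\lceil t_N/(\theta t)\rceil$ and $\Delta=t_N/n$. Removing the nonnegative measure $\mu_s-\theta\mu_0$ from $\mu_s$ and $\mu_{s+\Delta}$ leaves $\theta\mu_0$ and $\theta\mu_{\Delta/\theta}$. Hence $W_2^2(\mu_s,\mu_{s+\Delta})\le T_0(t)$. The triangle inequality gives
$$
T_0(t_N)/t_N^2\le n^2T_0(t)/t_N^2\to\mathcal B_0(t)/t^2 .
$$
By Proposition 3.3 and dominated convergence, $\mathcal B_0(t)/t^2\le t^{-2}\int f(\rho,t\rho\nabla U^\star)\to\mathcal H$ as $t\to\infty$. Thus $W/t_N^2\le\mathcal H+o_P(1)$.

*Lower bound and velocities.* For $U\in C^2(\mathsf X)$, Jensen's inequality, (10) and (11) give
$$
\begin{aligned}
0\le\langle|\beta/t_N-\nabla U|^2\rangle&\le W/t_N^2-2\int U\sigma+\int\rho|\nabla U|^2+o_P(1)\\
&=W/t_N^2-\mathcal H+\int\rho|\nabla U-\nabla U^\star|^2+o_P(1).
\end{aligned}
$$
This holds for any $\varepsilon$ satisfying (A3). Let $U\to U^\star$ in $H^1$ and use $\mathbb E\langle|\nabla U-\nabla U^\star|^2\rangle\le C\|\nabla U-\nabla U^\star\|_2^2$. Both assertions follow.

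**Part 2.** *Upper bound.* For fixed $t>0$, convexity gives $T_0(t_N)/t_N\le T_0(t)/t$ eventually. For $J\in\mathcal J_1$, Proposition 3.3 and dominated convergence give
$$
\mathcal B_0(t)/t\le t^{-1}\int f(\rho,tJ)\to\kappa_d\int\rho^{-1/d}|J|\qquad(t\to0).
$$
Thus $W/t_N\le\kappa_d\mathcal M+o_P(1)$.

*Path decomposition.* The off-diagonal part of an optimal $K$ has no directed cycle, since mass on a cycle could be moved to the diagonal. It is therefore a superposition of self-avoiding paths $\Gamma$ with total weight $\sum_x(w(x)-1)_+\le ChN$.

Let $\operatorname{len}\Gamma$ be the Euclidean length. For a large constant $C_1$, summing over all self-avoiding paths in $\omega_N$ gives
$$
\mathbb E\sum_\Gamma e^{\operatorname{len}\Gamma-C_1\operatorname{cost}\Gamma}\le N\sum_{n\ge0}\Big(C\int_{\mathbb R^d}e^{|y|-C_1|y|^2}dy\Big)^n\le2N .
$$
With high probability, all such paths thus satisfy
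$$
\operatorname{len}\Gamma\le C_1\operatorname{cost}\Gamma+2\log N\le C(\operatorname{cost}\Gamma+L).\tag{20}
$$
Summing over the decomposition bounds the total variation of $\mathsf J_N$ by $C(W/t_N+1)$. This proves tightness.

*A bound along every path.* Let $p$ be a continuous vector field with $|p|\le\rho^{-1/d}$, and fix $\eta\in(0,1)$. Choose $a\in(0,\eta)$, finitely many boxes $Q_k\subset\mathsf X$, and $\lambda_k>\max_{Q_k}\rho$, such that:

- the intersection of $\mathsf X$ with any ball of radius $2a$ lies in some $Q_k$;
- on $Q_k$, the field $p$ oscillates by at most $\eta$ and $|p|\le(1+\eta)\lambda_k^{-1/d}$.

Let $D_k$ be the path cost in $\omega_k^+$ from (P3). With high probability,
$$
(1+\eta)D_k(x,y)\ge\kappa_d\lambda_k^{-1/d}|x-y|\quad\text{for all }x,y\in\omega_k^+\cap LQ_k\text{ with }|x-y|\ge aL.\tag{21}
$$
To see this, take a finite $a'$-net of $Q_k$, and for $z$ in the net let $x_z$ be the Poisson point nearest to $Lz$. By (4) and stationarity, $D_k(x_z,y)=\kappa_d\lambda_k^{-1/d}|y-Lz|+o_P(L)$ uniformly over $y\in\omega_k^+\cap LQ_k$. Now use $D_k(x,y)\ge D_k(x_z,y)-D_k(x_z,x)$ with $|z-\bar x|\le a'$, and take $a'$ small.

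Cut a path each time it first reaches distance at least $aL$ from the preceding cut point. Consider a complete piece, from $x$ to $y$. If its last step has length $\ell>aL$, then $|x-y|\le2\ell^2/(aL)$. Otherwise the piece lies in some $LQ_k$, and (21) applies. In both cases, for large $L$,
$$
\kappa_d|p(\bar x)|\,|x-y|\le(1+\eta)^2\operatorname{cost}(\text{piece}).
$$
Every step of a piece starts within $aL$ of $x$. Replacing $p$ by $p(\bar x)$ along the piece therefore makes an error of at most $\eta$ times its length. The final incomplete piece has displacement at most $\eta L$. With (20), we obtain
$$
\kappa_d\sum_{(x,y)\in\Gamma}p(\bar x)\cdot(y-x)\le(1+C\eta)\operatorname{cost}\Gamma+C\eta L,
$$
where $C$ does not depend on $\eta$. Sum over the decomposition and let $\eta\to0$:
$$
\kappa_d\int p\cdot d\mathsf J_N\le W/t_N+o_P(1).\tag{22}
$$

*Conclusion.* Fenchel–Rockafellar duality in $L^2$ gives
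$$
\mathcal M=\sup\Big\{\int U\sigma:\ |\nabla U|\le\rho^{-1/d}\text{ a.e.}\Big\}.
$$
Since $\rho$ is continuous, we may restrict to $U\in C^2(\mathsf X)$ by dilating, mollifying and multiplying by a constant close to one. Taking $p=\nabla U$ in (22) and using (10) and (11) gives $W/t_N\ge\kappa_d\mathcal M-o_P(1)$.

By (10) and (11), any limit point $\mathsf J$ satisfies the divergence constraint. By (22), it satisfies $\int\rho^{-1/d}d|\mathsf J|\le\mathcal M$. The dual formula shows that no admissible measure has a smaller value. ∎

### Proof of Theorem 3.7

*Lower bounds.* Let $0<|v|<s_d$ and $a=d/(2|v|^2)$. Then
$$
\int_{\mathbb R^d}e^{a(2v\cdot y-|y|^2)}dy=(|v|/s_d)^d<1 .
$$
Sum $\exp\{a(2v\cdot y-\operatorname{cost}\Gamma)\}$ over all self-avoiding paths $\Gamma$ from $0$, where $y$ is the endpoint. By the Mecke formula, the Palm expectation of this sum is a convergent geometric series. Hence $\sup_y\{2v\cdot y-D(0,y)\}<\infty$ almost surely, and (4) gives $\kappa_d\ge2|v|$.

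Thus $\kappa_d\ge2s_d$ and $F_0(s_ds)\ge2s_d^2s$. For $s\ge1$ use instead the first inequality of Proposition 3.3. The volume formula for a ball shows that $\operatorname{dist}(0,\omega)/s_d\to1$ in probability, which gives the lower limit $1+s^2$.

*A matching bound.* We bound $M(R)$ in (12) by a random coding argument. Fix $\varsigma^2>1/(2\pi e)$. A truncated Gaussian provides an even density $g$ on an interval $[-a,a]$, with variance at most $\varsigma^2$ and $\int_{-a}^a g\log g<0$.

For $R>2a$, let $X$ be uniform on $[0,R]$. Obtain $Y$ by adding noise of density $g$ and reflecting into $[0,R]$. The transition density
$$
k(x,y)=g(y-x)+g(y+x)+g(2R-y-x)
$$
is symmetric, so $Y$ is uniform. Also $\mathbb E|X-Y|^2\le\varsigma^2$. Since $k$ is bounded and reflection occurs only for $X$ within $a$ of the boundary, we can fix $R>1$ so large that $\mathbb E\log k(X,Y)<0$.

Let $k_d$ be the product kernel on $[0,R]^d$. By the law of large numbers, there is $c>0$ such that $\tilde k=k_d\mathbf 1\{k_d\le e^{-cd}\}$ retains mass $1-o(1)$ as $d\to\infty$. For independent uniform samples $(x_i)$ and $(y_j)$ of size $m=\theta R^d$, put $A_{ij}=\tilde k(x_i,y_j)/\theta$.

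Given $x_i$, the $i$th row sum has mean $\int_{[0,R]^d}\tilde k(x_i,y)\,dy\le1$ and variance at most $e^{-cd}/\theta$. Hence the row sums tend to one in $L^1$, and by symmetry so do the column sums. Moreover,
$$
\mathbb E\,\frac1m\sum_{i,j}A_{ij}|x_i-y_j|^2\le d\varsigma^2 .
$$
Scale down the rows, and then the columns, whose sums exceed one. The expected fraction of mass left unmatched is $o(1)$, and it can be matched at cost at most $dR^2$ per unit. Therefore $M(R)\le d\varsigma^2+o(d)$.

*Upper bounds.* For $s>0$, take in (12) the least $n$ with $\theta nR\ge s_ds$. As $d\to\infty$ with $R$ fixed, $\theta,\mathsf p\to1$ and $nR/s_d\to s$. Hence
$$
\limsup_{d\to\infty}F_0(s_ds)/s_d^2\le s^2+2\pi e\,\varsigma^2 .
$$
Letting $\varsigma^2\downarrow1/(2\pi e)$ gives $1+s^2$. For $s\le1$, convexity gives $F_0(s_ds)\le sF_0(s_d)$, and hence the upper limit $2s$. ∎
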